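# Recognizing Neighborhood-Perfect Graphs Is coNP-Hard, Even on Planar Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The size of a minimum hub cover of a graph is at least the largest number of edges no two of which can be covered by the same hub. Lehel and Tuza (1986) called a graph neighborhood-perfect if this bound is attained in every induced subgraph. The complexity of recognizing these graphs has been open. We prove that the problem is coNP-hard, even for planar $K_4$-free comparability graphs of maximum degree at most 21. On the same graphs, it is coNP-complete to decide whether the linear programming relaxation of the hub cover problem has an integer optimal value on every induced subgraph. For general graphs with $N$ vertices, recognition takes $2^{O(N)}$ time, and $2^{o(N)}$ time is impossible under the Exponential Time Hypothesis. We also show, without any complexity assumption, that planar minimally non-neighborhood-perfect graphs have unbounded treewidth.

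*Keywords:* minimum hub cover problem, neighborhood-perfect graph, planar graph, linear programming relaxation, computational complexity

## 1. Introduction

In the *minimum hub cover (MHC)* problem, a vertex covers every edge whose two ends lie in its closed neighborhood, and all edges must be covered by as few vertices as possible. The problem arises in graph query processing, where the selected vertices guide the search for a subgraph. Yelbay et al. (2016) formulate it as an integer program. They approximate it on planar graphs by solving this program on the pieces of the decomposition of Baker (1994).

A basic question about such a program is when duality determines its optimal value. A set of edges is *neighborhood-independent* if no vertex covers two of them. Each of these edges needs its own hub, so such a set certifies the optimality of any hub cover of the same size.

**Definition 1.** Let $\rho(G)$ be the minimum size of a hub cover of $G$, and let $\alpha(G)$ be the maximum size of a neighborhood-independent set of edges. The graph $G$ is *neighborhood-perfect* if $\alpha(F)=\rho(F)$ for every induced subgraph $F$ of $G$.

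This class was introduced by Lehel and Tuza (1986). They also allow vertices as the objects to be covered and packed. That convention adds the number of isolated vertices to both parameters and defines the same class. In a triangle-free graph, $\rho$ and $\alpha$ are the vertex cover and matching numbers. Neighborhood-perfect graphs are therefore the graphs on which König's theorem extends hereditarily to hub covers.

Two closely related properties, perfection of a graph and balancedness of a matrix, can be tested in polynomial time. We show that neighborhood-perfection cannot, unless P = NP. Our graphs are assembled from wheels with four spokes. If the wheels are edge-disjoint, then the equality $\alpha=\rho$ follows from bipartite matching. We let exactly two wheels share an edge. The equality can then fail only if there is a certain path, and this path forces further wheels to be present as it advances. We use the choices of the path to encode a truth assignment and the forced wheels to check the clauses.

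Our results are as follows: (i) recognizing neighborhood-perfect graphs is coNP-hard for planar $K_4$-free comparability graphs of bounded degree (Theorem 3.5); (ii) on the same class, deciding whether the relaxed MHC problem has an integer optimal value on all induced subgraphs is coNP-complete (Corollary 3.6); (iii) under the Exponential Time Hypothesis, the optimal recognition time for general $N$-vertex graphs is $2^{\Theta(N)}$ (Corollary 3.7); (iv) the minimal planar obstructions have unbounded treewidth, so they cannot be found by inspecting pieces with a fixed number of levels (Theorem 4.1).

## 2. Review of Related Literature

Hub covers are known in graph theory as neighborhood sets (Sampathkumar and Neeralagi, 1985). Lehel and Tuza (1986) proved that a chordal graph is neighborhood-perfect exactly when it has no induced odd sun. They also showed that odd holes and odd antiholes are not neighborhood-perfect. Hence, by the Strong Perfect Graph Theorem (Chudnovsky et al., 2006), neighborhood-perfect graphs are perfect. Characterizations by forbidden induced subgraphs followed for line graphs (Lehel, 1994) and cographs (Gyárfás et al., 1996). The work closest to ours is that of Durán et al. (2016). They give characterizations and linear-time recognition algorithms for $P_4$-tidy graphs and tree-cographs, and they record that the complexity of the general recognition problem is unknown.

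Polynomial-time recognition algorithms exist for perfect graphs (Chudnovsky et al., 2005) and balanced matrices (Conforti et al., 1999). On the negative side, Ding et al. (2008) proved that several integrality properties of linear systems are coNP-hard to recognize. Their results do not settle our problem, in which the constraints must come from a graph and change whenever a vertex is deleted.

We use several established tools. In comparability graphs, the maximum number of disjoint maximal cliques equals the minimum number of vertices meeting all maximal cliques (Balachandran et al., 1996). Lemma 3.1 contains the special case that we need, in a matching form obtained by the usual vertex splitting. The vertices missed by maximum matchings are analyzed in the manner of Dulmage and Mendelsohn (1958). We reduce from the planar satisfiability problem of de Berg and Khosravi (2010), and we limit the occurrences of variables by a standard copying device; see Darmann et al. (2016) and Pilz (2019).

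## 3. Recognizing Neighborhood-Perfect Planar Graphs

We first express the parameters by mathematical programs. We then give one necessary and one sufficient condition for a duality gap in a special family of graphs. These conditions yield the two directions of the reduction.

### 3.1. Problem Formulation

All graphs are finite and simple. The *hub set* of an edge $uv$ in a graph $F$ is $K(uv)=N_F[u]\cap N_F[v]$. It consists of the vertices that cover $uv$, and it is the union of the maximal cliques containing $uv$. The linear programming (LP) relaxation of MHC is

$$\text{minimize}\quad \sum_{w\in V(F)}\xi_w \tag{1}$$

$$\text{subject to}\quad \sum_{w\in K(uv)}\xi_w\ge 1,\qquad uv\in E(F), \tag{2}$$

$$\xi_w\ge 0,\qquad w\in V(F). \tag{3}$$

We denote its optimal value by $\rho^*(F)$. The integer optimum is $\rho(F)$, and $\alpha(F)$ is the maximum number of pairwise disjoint hub sets. Thus

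$$\alpha(F)\le\rho^*(F)\le\rho(F). \tag{4}$$

In particular, $\alpha(F)<\rho(F)$ whenever $\rho^*(F)$ is not an integer.

From now on, a *clique* means a maximal clique with at least two vertices. A *packing* is a family of pairwise disjoint cliques, and $\kappa(F)$ is the maximum size of a packing. A clique is *sharp* if it is the hub set of some edge. A packing of sharp cliques has at most $\alpha(F)$ members.

### 3.2. Wheel Graphs and Their Duality Gaps

Take a bipartite graph with classes $A$ and $B$, together with a family of its 4-cycles, called *rims*. For each rim, add a new vertex, its *center*, adjacent to the four rim vertices. We call the result a *wheel graph*. A rim and its center induce a *wheel*. An edge between $A$ and $B$ that lies on no rim is *plain*.

Orient the edges from $A$ to the centers, from the centers to $B$, and from $A$ to $B$. This orientation is transitive. Hence every wheel graph is a 3-colorable comparability graph and, in particular, is $K_4$-free.

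Let $F$ be an induced subgraph of a wheel graph. A center in $F$ is *active* if it has neighbors of both classes in $F$. The cliques of $F$ are the triangles $\{a,m,b\}$, where $a\in A$, $b\in B$ and $m$ is an active center, and the edges that lie in no triangle of $F$. We call the latter edges *bare*.

We form a graph $F^s$ by replacing each active center $m$ with two copies $m_A$ and $m_B$. Its edges are the bare edges of $F$ and, for every active center $m$, the edges

$$m_Am_B,\qquad am_B\ \ (a\in N_F(m)\cap A),\qquad bm_A\ \ (b\in N_F(m)\cap B).$$

This graph is bipartite. One side consists of $A\cap V(F)$, the copies $m_A$, and the inactive centers with no neighbor in $A\cap V(F)$. For $U\subseteq V(F)$, let $U^s$ be the corresponding vertex set of $F^s$, including both copies of each active center in $U$. We write $\nu$ for the matching number.

**Lemma 3.1.** *Let $F$ be an induced subgraph of a wheel graph.*

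*(a) If $U\subseteq V(F)$ and $p$ active centers lie outside $U$, then the maximum size of a packing of $F$ avoiding $U$ is $\nu(F^s-U^s)-p$.*

*(b) $\rho(F)\le\kappa(F)$.*

*Proof.* (a) Given a packing avoiding $U$, take its bare edges, the edges $am_B$ and $bm_A$ for each of its triangles $\{a,m,b\}$, and the edge $m_Am_B$ for every unused active center outside $U$. This matching has $p$ more members than the packing.

Conversely, given a matching of $F^s-U^s$, take its bare edges and the triangle $\{a,m,b\}$ whenever it contains both $am_B$ and $bm_A$. The two copies of any other center together meet at most one matching edge. We thus obtain a packing with at most $p$ fewer members than the matching.

(b) Apply (a) with $U=\emptyset$. By König's theorem, $F^s$ has a vertex cover of size $\kappa(F)+p$. It contains at least one copy of every active center. Let $X$ consist of the unsplit vertices in this cover and the centers with both copies in it. Then $|X|=\kappa(F)$, and $X$ meets every bare edge.

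If $\{a,m,b\}$ is a triangle and $m\notin X$, then the vertex cover misses $m_B$ or $m_A$, so $a\in X$ or $b\in X$. Thus $X$ meets every clique. Since every hub set contains a clique, $X$ is a hub cover. □

**Definition 2.** A wheel graph is *headed* if it has distinct vertices $x,f,f',t\in A$ and $y,e,e'\in B$ with the following properties.

- **(W1)** There is a wheel with center $z$ and rim $(x,e,f,y)$, and a wheel with center $g$ and rim $(f,e,f',e')$.
- **(W2)** The edge $fe$ is the only edge on more than one rim.
- **(W3)** Apart from the edges of these two wheels, exactly one edge has an end in $\{f,f',e',y\}$, namely $yt$.

The two wheels in (W1) form the *head*, and all other wheels are *ordinary*. By (W2) and (W3), the edge $yt$ is plain, and no ordinary wheel contains $f,f',e'$ or $y$.

The next proposition is the main step of the proof. It extracts a combinatorial structure from an arbitrary induced subgraph with a duality gap.

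**Proposition 3.2.** *Let $G$ be a headed wheel graph, and let $F$ be an induced subgraph with $\alpha(F)<\rho(F)$. Then there are a set $D\subseteq (A\cup B)\cap V(F)$ and an $x$–$t$ path $\Pi$ in $F-\{f,y,z\}$ with the following properties.*

- ***(D1)*** *The set $D$ contains $e$ and every $A$-vertex of $\Pi$, and it contains no $B$-vertex of $\Pi$.*
- ***(D2)*** *No plain edge of $G$ has both ends in $D$.*
- ***(D3)*** *If $D$ contains two adjacent rim vertices of an ordinary wheel of $G$, then $D$ contains its whole rim and $F$ contains its center.*

*Proof.* Put $k=\alpha(F)$. We repeatedly use the following fact:

$$F\text{ has no packing of }k+1\text{ sharp cliques.} \tag{5}$$

*Step 1: the sharp cliques.* Every bare edge is its own hub set. By (W2), a triangle $\{a,m,b\}$ with $ab\ne fe$ equals $K(ab)$. So only

$$Z=\{f,z,e\}\qquad\text{and}\qquad \Gamma=\{f,g,e\}$$

can fail to be sharp. Suppose that $Z\subseteq V(F)$. Then $Z=K(fe)$ if $g$ is absent from $F$, $Z=K(ze)$ if $x$ is absent, and $Z=K(zf)$ if $y$ is absent. Hence $Z$ is sharp unless $g,x,y\in V(F)$.

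Similarly, if $\Gamma$ is a clique of $F$ that is not sharp, then $f'\in V(F)$. By (W3), every clique containing $f'$ then contains $g$. Therefore, in a packing of $F$ or of $F-z$, we may replace $\Gamma$ by the sharp clique $\{f',g,e\}$. We make this replacement whenever $\Gamma$ is not sharp in $F$.

*Step 2: a packing through $Z$.* By Lemma 3.1(b), $F$ has a packing $P$ of size $k+1$. By (5) and Step 1, $Z$ belongs to $P$ and is not sharp. Consequently $x,y,z,e,f,g\in V(F)$.

Some member of $P$ contains $y$, since otherwise replacing $Z$ by $\{f,z,y\}$ would contradict (5). The only possible clique containing $y$ but not $z$ is $\{t,y\}$. Thus

$$Z,\ \{t,y\}\in P. \tag{6}$$

*Step 3: a packing without $z$.* The edges $xy$, $xe$ and $fy$ are bare in $F-z$, so every hub cover of $F-z$ meets each of them. In $F$ we have

$$\{x,y\}\subseteq K(zx)\cap K(zy),\qquad \{x,e\}\subseteq K(ze),\qquad \{f,y\}\subseteq K(zf).$$

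Every hub cover of $F-z$ is therefore a hub cover of $F$. It follows that $\kappa(F-z)\ge\rho(F-z)\ge\rho(F)\ge k+1$.

Let $Q$ be a packing of $F-z$ of size $k+1$. After the replacement in Step 1, every member of $Q$ other than $\{x,y\}$, $\{x,e\}$ and $\{f,y\}$ is a sharp clique of $F$. Each of these three pairs becomes a sharp clique of $F$ when $z$ is added to it. By (5), $Q$ must contain at least two of them. Since its members are disjoint,

$$\{x,e\},\ \{f,y\}\in Q. \tag{7}$$

*Step 4: two maximum matchings.* Let $U=\{f,y,z\}$. A packing of $F$ avoiding $U$ consists of sharp cliques and can be extended by $\{f,z,y\}$. By (5), it has at most $k-1$ members.

Removing the cliques in (6) from $P$ gives such a packing of size $k-1$ that also avoids $t$ and $e$. Removing those in (7) from $Q$ gives one that also avoids $x$ and $e$. No packing of size $k-1$ avoids $U\cup\{x,t,e\}$, because adding $\{x,z,e\}$ and $\{t,y\}$ would contradict (5).

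Let $H=F^s-U^s$. Lemma 3.1(a) translates these facts as follows. The graph $H$ has a maximum matching $M$ missing $t$ and $e$, and a maximum matching $M'$ missing $x$ and $e$, but no maximum matching of $H$ misses all of $x,t,e$.

In particular, $M$ covers $x$. The component of $M\triangle M'$ containing $x$ is therefore a path $L$ that starts at $x$ with an edge of $M$. Its length is even, since $M'$ is maximum. The maximum matching $M\triangle E(L)$ misses $x$ and $e$, so it covers $t$. As $M$ misses $t$, the other end of $L$ is $t$.

*Step 5: the set $D$.* Call a vertex of $H$ *exposable* if some maximum matching misses it. No two exposable vertices are adjacent. Indeed, by König's theorem, every maximum matching covers every vertex of a minimum vertex cover.

Let $D$ be the set of exposable vertices in $A\cup B$. Then $e\in D$. Switching $M'$ along an initial segment of $L$ shows that every vertex at even distance from $x$ on $L$ is exposable. The other vertices of $L$ are adjacent to these and so are not exposable. Since $H$ is bipartite, the $A$-vertices of $L$ are at even distance and its $B$-vertices are at odd distance. Identifying the two copies of each center turns $L$ into a walk in $F-U$. This walk contains an $x$–$t$ path $\Pi$, and (D1) follows.

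A plain edge with both ends in $D$ would be an edge of $H$ between exposable vertices. This proves (D2).

Finally, let $a\in A\cap D$ and $b\in B\cap D$ lie on the rim of an ordinary wheel with center $m$. If $m\notin V(F)$, then $ab$ is bare by (W2) and is an edge of $H$, which is impossible. Hence $m$ is active and both of its copies lie in $H$.

A maximum matching missing $a$ must contain an edge $m_Bw$ with $w\neq a$. Replacing this edge by $m_Ba$ shows that $w$ is exposable. We have $w\ne m_A$, because $m_A$ is adjacent to the exposable vertex $b$. Thus $w$ is the other $A$-vertex of the rim. By symmetry, the other $B$-vertex also lies in $D$. This proves (D3). □

When we apply Proposition 3.2, we call an ordinary wheel *full* if its rim is contained in $D$.

We next give a sufficient condition for a gap. A *connector* is a vertex of $B$ that has degree two and lies on no rim. A *link* is either an ordinary wheel or a connector together with its two edges and their ends. Every link has exactly two $A$-vertices, which we call its *ends*.

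**Proposition 3.3.** *Let $G$ be a headed wheel graph, and let $\mathcal L$ be a set of $s$ links with the following properties.*

- ***(L1)*** *Viewed as edges between their ends, the links form a tree $T$ containing $x$ and $t$.*
- ***(L2)*** *Each wheel in $\mathcal L$ can be assigned one of its $B$-vertices other than $e$, with distinct wheels receiving distinct vertices.*
- ***(L3)*** *The union $F$ of the head, the edge $yt$ and the links in $\mathcal L$ is an induced subgraph of $G$.*

*Then $\rho^*(F)=s+\frac52$.*

*Proof.* Give weight 1 to $g$. Give weight $\frac12$ to $y$, to $z$, to the $s+1$ vertices of $T$, and to the center or connector of each link in $\mathcal L$. All other vertices get weight 0. The total is $s+\frac52$.

Every clique of $F$ other than $\{f,z,e\}$ has weight at least 1. The edges $fe$, $ze$ and $zf$ also lie in $\{f,g,e\}$, $\{x,z,e\}$ and $\{f,z,y\}$, respectively. Thus every hub set has weight at least 1, and $\rho^*(F)\le s+\frac52$.

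For the reverse inequality, root $T$ at a vertex $r\in\{x,t\}$. For each link, let $a$ be its end farther from $r$. Take the clique $\{a,c\}$ if the link has connector $c$. Take $\{a,m,b\}$ if it is a wheel with center $m$ and assigned vertex $b$. This gives a packing $P_r$ of $s$ sharp cliques that avoids $r,e,e',f,f',y,z,g$. Consider the three packings

$$P_x\cup\big\{\{f,z,y\},\{f',g,e'\}\big\},\qquad P_t\cup\big\{\{t,y\},\{f',g,e'\}\big\},\qquad \big\{\{x,z,e\}\big\}.$$

Together they list $2s+5$ hub sets, counted with repetition. The first packing misses $x$ and $e$, and the second misses $z$. Hence every vertex occurs at most twice in the list. Adding the corresponding constraints (2) gives $2\rho^*(F)\ge 2s+5$. □

For example, the head, the edge $yt$ and a single connector between $x$ and $t$ form a graph on ten vertices with $\rho^*=\frac72$.

### 3.3. Reduction from Monotone Satisfiability

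Let $\varphi$ be a formula in conjunctive normal form with variables $v_1,\dots,v_n$, where $n\ge1$. We call it *admissible* if every clause has two or three distinct variables and is either positive (sign $+$, no negated literal) or negative (sign $-$, only negated literals).

We construct a headed wheel graph $G_\varphi$, starting from the head in (W1). Below, vertices named $u$ or $a$ belong to $A$, and vertices named $q$ or $b$ belong to $B$. Every wheel has its own center, and every connector is a new vertex.

**Spine.** Put $q_0=e$. For $i=0,\dots,n$, add a wheel $S_i$ with rim
$$(q_i,\ u_i^+,\ q_{i+1},\ u_i^-).$$
Join $x$ to $u_0^+$ through a connector. Put $t=u_n^-$ and add the edge $yt$.

**Routes.** For each occurrence of $v_i$ in a clause $C$, add an *occurrence wheel* $W_{iC}$ with rim
$$(q_i,\ a_{iC},\ b_{iC},\ a'_{iC}).$$
For $1\le i\le n$ and $\sigma\in\{+,-\}$, list the clauses of sign $\sigma$ containing $v_i$ as $C_1,\dots,C_d$, in any order. Join each of the pairs
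$$(u_{i-1}^\sigma,a_{iC_1}),\quad (a'_{iC_1},a_{iC_2}),\quad\dots,\quad (a'_{iC_d},u_i^\sigma)$$
through a connector. If $d=0$, use a single connector between $u_{i-1}^\sigma$ and $u_i^\sigma$. These connectors and the wheels $W_{iC_1},\dots,W_{iC_d}$ form a chain of links from $u_{i-1}^\sigma$ to $u_i^\sigma$, which we call the *route* $R_i^\sigma$.

**Clause gadgets.** If $C$ has variables $v_i,v_j$ with $i<j$, add the plain edge $b_{iC}a_{jC}$. If $C$ has variables $v_h,v_i,v_j$ with $h<i<j$, add a *clause wheel* with rim
$$(a_{jC},\ b_{iC},\ a_C,\ b_C)$$
and the plain edge $a_Cb_{hC}$.

A clause gadget is thus attached to its last variable at an $A$-vertex and to its earlier variables at $B$-vertices. This will prevent the path $\Pi$ from using a gadget to skip a variable. The rims are edge-disjoint except for $fe$, so $G_\varphi$ is a headed wheel graph. Its size is linear in that of $\varphi$.

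**Proposition 3.4.** *Let $\varphi$ be admissible. If $\varphi$ is satisfiable, then $G_\varphi$ has an induced subgraph $F$ for which $\rho^*(F)$ is not an integer. If $\varphi$ is unsatisfiable, then $G_\varphi$ is neighborhood-perfect.*

*Proof.* Suppose that a satisfying assignment is given. Choose the route $R_i^+$ if $v_i$ is false and $R_i^-$ if $v_i$ is true. Then $W_{iC}$ lies on a chosen route exactly when the literal of $v_i$ in $C$ is false. Let $\mathcal L$ consist of

- the link between $x$ and $u_0^+$;
- the wheels $S_0,\dots,S_n$;
- all links on the chosen routes;
- the clause wheel of each clause $C$ with indices $h<i<j$ for which both $W_{iC}$ and $W_{jC}$ lie on chosen routes.

Starting from $x$, add the links of the first three kinds from left to right, and then add the clause wheels. Each link has one end already present and one new end, so (L1) holds. Assigning $q_{i+1}$ to $S_i$, $b_{iC}$ to $W_{iC}$, and $b_C$ to the clause wheel of $C$ gives (L2).

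For (L3), we check the edges of $G_\varphi$ that are not in the union $F$. A connector of an unchosen route is not in $F$. An unchosen occurrence wheel $W_{iC}$ meets $F$ only in $q_i$, and an unchosen clause wheel meets $F$ in at most one vertex. The plain edge of a clause gadget has both ends in $F$ only if all literals of the clause are false, which does not happen. Hence $F$ is induced, and Proposition 3.3 proves the first assertion.

For the second assertion, suppose that $G_\varphi$ is not neighborhood-perfect, and take $D$ and $\Pi$ from Proposition 3.2. We show that $\varphi$ is satisfiable.

*Claim. For each $i=1,\dots,n$, there is a sign $\sigma(i)$ such that all wheels on $R_i^{\sigma(i)}$ are full.*

The neighbors of $x$ are $e,y,z$ and one connector. The path $\Pi$ avoids $e,y,z$, so it passes through this connector to $u_0^+$. By (D1) and (D3), $S_0$ is full, and hence $q_0,q_1\in D$.

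Assume inductively that $q_0,\dots,q_i\in D$, where $1\le i\le n$. We prove the claim for $i$ and show that $q_{i+1}\in D$.

First, for $h\le i$, the path $\Pi$ uses none of the three edges of a wheel $W_{hC}$ at $b_{hC}$. If the wheel is full, then $b_{hC}$ is not on $\Pi$, by (D1). If it is not full, then $a_{hC},a'_{hC}\notin D$, by (D3). In that case none of $q_h,a_{hC},a'_{hC}$ is on $\Pi$. The center then has at most one neighbor on $\Pi$, so it is not on $\Pi$ either.

Delete all these edges from $G_\varphi$, together with the vertices $f,y,z,q_0,\dots,q_i$. The resulting graph $G_i$ contains $\Pi$. Let $X$ be the component of $G_i-\{u_i^+,u_i^-\}$ containing $x$.

In $G_i$, a clause gadget whose last index exceeds $i$ is not attached to the routes of $v_1,\dots,v_i$. A gadget whose last index is $j\le i$ is attached to the rest of $G_i$ only at $a_{jC}$. Thus $X$ consists of $x$, its connector, parts of $S_0,\dots,S_{i-1}$ and of the routes of $v_1,\dots,v_i$, and gadgets that each hang from a single vertex. In particular, $t\notin X$.

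It follows that $\Pi$ visits $u_i^+$ or $u_i^-$. Let $u_i^{\sigma(i)}$ be the first of these vertices on $\Pi$. Its only possible predecessor in $X$ is the last connector of $R_i^{\sigma(i)}$. Every other $A$-vertex of that route separates this connector from $x$ in $X$. Hence all $A$-vertices of the route lie on $\Pi$ and therefore in $D$. Since $q_i\in D$, property (D3) shows that every wheel on the route is full, and so is $S_i$. Thus $q_{i+1}\in D$, and the claim follows by induction.

Set $v_i$ to false if $\sigma(i)=+$ and to true otherwise. Suppose that a clause $C$ is not satisfied. By the claim, all of its occurrence wheels are full. If $C$ has indices $i<j$, then both ends of the plain edge $b_{iC}a_{jC}$ lie in $D$, contrary to (D2). If it has indices $h<i<j$, then $a_{jC},b_{iC}\in D$, so (D3) gives $a_C\in D$. Now the plain edge $a_Cb_{hC}$ contradicts (D2). The assignment therefore satisfies $\varphi$. □

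It remains to arrange planarity and bounded degree. A *line drawing* of a formula with positive and negative clauses represents the variables by disjoint segments on a horizontal line. Each clause is a point joined by legs to the segments of its variables. There are no crossings, the positive clauses and their legs lie above the line, and the negative ones lie below it. De Berg and Khosravi (2010) proved that satisfiability is NP-complete for such formulas with at most three literals per clause, even when a line drawing is part of the input.

**Theorem 3.5.** *Given a planar $K_4$-free comparability graph $G$ of maximum degree at most 21, it is NP-hard to distinguish between the following two cases:*

*(a) some induced subgraph $F$ of $G$ has a non-integer value $\rho^*(F)$;*

*(b) $G$ is neighborhood-perfect.*

*In particular, recognizing neighborhood-perfect graphs is coNP-hard on this class.*

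*Proof.* Start with a formula and a line drawing as above. Remove repeated literals, apply unit propagation, and discard unused variables. These operations only delete parts of the drawing. If they decide the instance, replace it by a fixed admissible instance with a line drawing and the same answer. We may thus assume that the formula is admissible.

Replace each variable having $d$ occurrences by $2d-1$ consecutive variables on the line. For each two consecutive ones $w,w'$, add the clauses $w\vee w'$ and $\neg w\vee\neg w'$, drawn just above and just below the line. These clauses force the $d$ variables in odd positions to be equal. Give one original occurrence to each of these $d$ variables, preserving the order of the legs on each side of the line. We obtain an equisatisfiable admissible formula $\varphi$ with a line drawing, in which every variable occurs at most five times.

Number the variables from left to right. In constructing $G_\varphi$, order the wheels on each route by the left-to-right order of the corresponding legs. For $1\le i\le n$, the vertex $q_i$ lies in at most seven wheels and so has degree at most 21. Every other vertex has degree at most 8.

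We now draw $G_\varphi$, placing each center inside its rim. Put $q_0,\dots,q_{n+1}$ in order on the line, with $q_i$ at the segment of $v_i$ for $1\le i\le n$. Draw $S_i$ between $q_i$ and $q_{i+1}$, with $u_i^+$ above the line and $u_i^-$ below it.

For $R_i^+$, draw a left-to-right path above $q_i$ from $u_{i-1}^+$ to $u_i^+$, passing through the connectors and the triples $a_{iC},b_{iC},a'_{iC}$. Join $q_i$ to the vertices $a_{iC}$ and $a'_{iC}$ underneath this path. Draw $R_i^-$ symmetrically. This drawing fits in a narrow strip around the line, and the attachment vertices of the clause gadgets appear on its upper and lower boundaries in the order of the legs.

Each clause gadget has a plane drawing with its two or three attachment vertices on the outer face. Three vertices have only two cyclic orders, and these are mirror images. Hence the gadget can be drawn in a thin neighborhood of its clause and legs.

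The head has a plane drawing with outer cycle $(x,y,f,e',f',e)$. Place it to the left of $q_0=e$, with $x$ on the upper side, and add the connector from $x$ to $u_0^+$. Both $y$ and $t=u_n^-$ are now on the outer face, so $yt$ can be added without a crossing. Thus $G_\varphi$ is planar.

The construction takes polynomial time. By Proposition 3.4, case (a) holds if $\varphi$ is satisfiable and case (b) holds otherwise. The two cases exclude each other by (4). □

### 3.4. Computational Considerations

The gap in Theorem 3.5 also applies directly to the LP relaxation.

**Corollary 3.6.** *For planar $K_4$-free comparability graphs of maximum degree at most 21:*

*(a) deciding whether $\rho^*(F)=\rho(F)$ for every induced subgraph $F$ is coNP-hard;*

*(b) deciding whether $\rho^*(F)$ is an integer for every induced subgraph $F$ is coNP-complete.*

*Proof.* Both properties fail in case (a) of Theorem 3.5. By (4), both hold in case (b). A violation of the second property is certified by the set $V(F)$, because (1)–(3) can be solved in polynomial time. □

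Proposition 3.4 does not use planarity, and its construction has linear size. This determines the recognition time on general graphs up to a constant factor in the exponent.

**Corollary 3.7.** *Neighborhood-perfect graphs with $N$ vertices can be recognized in time $3^NN^{O(1)}$. Under the Exponential Time Hypothesis, they cannot be recognized in time $2^{o(N)}$, even among $K_4$-free comparability graphs (not necessarily planar).*

*Proof.* Let $F$ be an induced subgraph with $r$ vertices. We compute $\rho(F)$ by trying all vertex subsets. We compute $\alpha(F)$ by dynamic programming, recording for each vertex subset the maximum number of disjoint hub sets of $F$ that it contains. Both computations take $2^rN^{O(1)}$ time, and $\sum_r\binom Nr2^r=3^N$.

Under the Exponential Time Hypothesis, 3-SAT with $m$ clauses has no $2^{o(m)}$-time algorithm (Impagliazzo et al., 2001). Given such a formula, first remove repeated literals, unit clauses and unused variables as before. For each variable $w$, introduce a variable $w'$, replace every occurrence of $\neg w$ by $w'$, and add the clauses $w\vee w'$ and $\neg w\vee\neg w'$. The result is an equisatisfiable admissible formula $\varphi$, and $G_\varphi$ has $O(m)$ vertices. The lower bound follows from Proposition 3.4 and (4). □

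## 4. Limits of Outerplanar Decomposition

The algorithm of Yelbay et al. (2016) approximates $\rho(G)$ using induced subgraphs with a bounded number of levels. We now show that such subgraphs can miss every violation of neighborhood-perfection. A graph is *minimally non-neighborhood-perfect* if it is not neighborhood-perfect but all of its proper induced subgraphs are.

**Theorem 4.1.** *For every $k\ge2$, there is a planar minimally non-neighborhood-perfect graph that contains the $k\times k$ grid as a minor. Consequently, for every $\ell\ge1$, there is a planar graph that is not neighborhood-perfect although all of its $\ell$-outerplanar induced subgraphs are.*

*Proof.* Start with the head. For $1\le i,j\le k$, add a wheel $W_{ij}$ with rim
$$(b_{i-1,j},\ a_{ij},\ b_{ij},\ a'_{ij}),$$
where $b_{0,j}=e$ for all $j$. Regard $i$ as a column and $j$ as a row. Order the wheels column by column, going down the odd columns and up the even ones. Use connectors to join $x$ to the vertex $a$ of the first wheel, and the vertex $a'$ of each wheel to the vertex $a$ of the next. Let $t$ be the vertex $a'$ of the last wheel, and add $yt$. This gives a headed wheel graph $G$.

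To draw $G$, place the two $B$-vertices of each wheel on its left and right. Place its two $A$-vertices above and below it, in the direction of traversal. The wheels of the first column form a fan at $e$, and the head goes to their left as in Theorem 3.5. Before $yt$ is drawn, both $y$ and $t$ lie on the outer face. Thus $G$ is planar.

All links of $G$ together form a chain from $x$ to $t$. Assigning $b_{ij}$ to $W_{ij}$, we see from Proposition 3.3 that $\rho^*(G)$ is not an integer. Choose a minimal induced subgraph $F$ with $\alpha(F)<\rho(F)$. It is minimally non-neighborhood-perfect. Take $D$ and $\Pi$ from Proposition 3.2.

We show by induction along the chain that $\Pi$ traverses every link and that every ordinary wheel is full. As before, $\Pi$ starts through the connector at $x$. Suppose that it has just reached $a_{ij}$ and that all earlier wheels are full. Then $b_{i-1,j}\in D$, so $W_{ij}$ is full by (D3). The path cannot use either $B$-vertex of this wheel. It must therefore pass through the center to $a'_{ij}$ and, unless it has reached $t$, continue through the next connector. This completes the induction and shows that $F$ contains every link.

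Contract each of the disjoint connected subgraphs $W_{ij}-b_{i-1,j}$ to a vertex. The edges $b_{i-1,j}a_{ij}$ join consecutive vertices of each row, and the connectors join consecutive vertices of each column. Hence $F$ has a $k\times k$ grid minor, and its treewidth is at least $k$.

An $\ell$-outerplanar graph has treewidth at most $3\ell-1$ (Bodlaender, 1998). For $k=3\ell$, every $\ell$-outerplanar induced subgraph of $F$ is therefore proper, and hence neighborhood-perfect. □

## 5. Conclusion

We have shown that, unless P = NP, no polynomial-time algorithm decides whether the min–max equality for hub covers holds in all induced subgraphs of a graph. This remains true for planar comparability graphs of bounded degree. The difficulty is caused by one edge shared by two wheels. Indeed, in every induced subgraph of $G_\varphi-z$ all cliques are sharp, so Lemma 3.1 shows that deleting the single vertex $z$, of degree four, always leaves a neighborhood-perfect graph.

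We have not proved that the recognition problem belongs to coNP. It lies in $\Pi_2^p$, since it asks whether every induced subgraph has a hub cover and a neighborhood-independent set of equal size. Membership in coNP would follow from a polynomial-time algorithm that finds these two sets in every neighborhood-perfect graph. Their common size is given by the linear program (1)–(3), but we do not know how to find the sets themselves.
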